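# A Short Convergence Proof for Gradient Descent Temporal Difference-difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference algorithms learn linear value functions from off-policy data without the risk of divergence. Zhu and Murray modified one of them, GTD2, by feeding the previous parameter increment back into the update. Their main theorem states that the resulting algorithm, Gradient-DD, converges with probability 1. Their argument assumes that the increments are bounded and uses both the stability theorem and the convergence theorem of Borkar and Meyn. In this paper we obtain the theorem from a single inequality for the squared error plus the squared increment, measured in an explicit norm. The proof involves no differential equation and no eigenvalue analysis, and the only result it quotes is the convergence of nonnegative supermartingales. It also removes the assumption on the increments and gives convergence in mean square.

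## 1 Introduction

Temporal difference (TD) learning can diverge when off-policy data are combined with function approximation. The algorithms GTD and GTD2 [1, 2] avoid this by learning an auxiliary vector together with the value weights. To speed up GTD2, Zhu and Murray [3] penalized the distance between successive value estimates. The resulting method is *gradient descent temporal difference-difference* (Gradient-DD) learning, and Theorem 1 of [3] states that it converges to the TD fixed point.

Two features complicate the analysis. The mean update is not strictly dissipative in the Euclidean norm, and each update depends on two past iterates. The argument of [3] handles the first by importing a spectral result for GTD algorithms. For the second it makes three passes over the recursion. It bounds the iterates using the Borkar–Meyn stability theorem [4] and an assumed bound on the increments. It then expands the increments into products of random matrices and shows that they vanish, using a lemma on products of step sizes. Finally it invokes the Borkar–Meyn convergence theorem.

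In this work, we treat both features by expanding a square. Let $\mathbf G$ be the mean matrix of GTD2 and $|\cdot|$ the Euclidean norm. In the norm $\|\mathbf z\|^2=|\mathbf z|^2+|\mathbf G\mathbf z|^2$, strict dissipation is a one-line identity. Adding the squared increment to the squared error then absorbs the extra term of Gradient-DD. Boundedness of the iterates, decay of the increments and convergence all follow from the one resulting inequality.

### 1.1 Related Work

The closest work is [3], from which we take the stacked recursion and the increment variable. We are not aware of another proof of its theorem. For GTD2 itself, Sutton et al. [2] locate the eigenvalues of $\mathbf G$ and apply [4]. Lee et al. [5] replace the eigenvalue computation with a stability theorem for primal-dual dynamics, but still apply [4]. Deb and Bhatnagar [6] use ordinary differential equation (ODE) methods for gradient TD with a scalar momentum coefficient, whereas the coefficient in Gradient-DD is a random matrix. For a related algorithm with no increment term, Chen et al. [7] combine an eigenvalue argument, a Lyapunov matrix equation, a supermartingale bound and the ODE method.

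Our approach belongs to the martingale tradition of Gladyshev [8] and Robbins and Siegmund [9], which Vidyasagar [10] developed as an alternative to [4]. Our last step is the Robbins–Siegmund argument, written out for the case at hand. Including the squared velocity in a Lyapunov function is likewise familiar from stochastic heavy-ball methods [11, 12].

The norm also has precedents. The term $|\mathbf G\mathbf z|^2$ is Krasovskii's Lyapunov function, used for primal-dual dynamics in [13]. The positivity that we verify says, in the language of [14], that $\mathbf G$ has hypocoercivity index one. Our contribution is to combine these devices into a direct proof for Gradient-DD.

## 2 Gradient-DD learning for off-policy prediction

### 2.1 Problem definition and background

We work in the setting of [3]. The state space $\mathcal S$ is finite and $\gamma\in[0,1)$ is the discount rate. The feature vectors $\mathbf x(s)\in\mathbb R^p$ form the rows of a matrix $\mathbf X$, and values are approximated by $\mathbf V_{\mathbf w}=\mathbf X\mathbf w$.

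The $n$-th sample consists of a state $s_n$ with distribution $(d_s)$, a reward $r_n$, and a successor $s_n'$ drawn from the transition matrix $\mathbf P$. Write $\mathbf x_n=\mathbf x(s_n)$ and $\mathbf x_n'=\mathbf x(s_n')$; the latter is called $\mathbf x_{n+1}$ in [3]. Let $\mathbf D=\operatorname{diag}(d_s)$, let $\mathbf R$ be the vector of expected rewards, and set

$$
\begin{aligned}
\mathbf C&=\mathrm E[\mathbf x_n\mathbf x_n^\top]=\mathbf X^\top\mathbf D\mathbf X,\\
\mathbf A&=\mathrm E[\mathbf x_n(\mathbf x_n-\gamma\mathbf x_n')^\top]=\mathbf X^\top\mathbf D(\mathbf I-\gamma\mathbf P)\mathbf X,\\
\mathbf b&=\mathrm E[r_n\mathbf x_n]=\mathbf X^\top\mathbf D\mathbf R .
\end{aligned}
$$

Both $\mathbf A$ and $\mathbf C$ will be assumed invertible. The Bellman operator is $\mathbf B\mathbf V=\mathbf R+\gamma\mathbf P\mathbf V$, and the projection onto the span of the features is $\boldsymbol\Pi=\mathbf X\mathbf C^{-1}\mathbf X^\top\mathbf D$. Since

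$$\boldsymbol\Pi\mathbf B\mathbf V_{\mathbf w}-\mathbf V_{\mathbf w}=\mathbf X\mathbf C^{-1}(\mathbf b-\mathbf A\mathbf w)$$

and $\mathbf X$ has full column rank, the TD fixed point, defined by $\mathbf V_{\mathbf w^*}=\boldsymbol\Pi\mathbf B\mathbf V_{\mathbf w^*}$, is $\mathbf w^*=\mathbf A^{-1}\mathbf b$.

### 2.2 The Gradient-DD updates

Fix initial vectors $\mathbf w_0,\mathbf w_1,\boldsymbol\eta_1\in\mathbb R^p$, a regularization parameter $\kappa$, and deterministic step sizes $\alpha_n$. For $n\ge1$, Gradient-DD [3, Eqn. (10)] computes

$$
\begin{aligned}
\delta_n&=r_n+(\gamma\mathbf x_n'-\mathbf x_n)^\top\mathbf w_n,\\
\boldsymbol\eta_{n+1}&=\boldsymbol\eta_n+\alpha_n(\delta_n-\mathbf x_n^\top\boldsymbol\eta_n)\mathbf x_n,\\
\mathbf w_{n+1}&=\mathbf w_n-\kappa\alpha_n\mathbf x_n\mathbf x_n^\top(\mathbf w_n-\mathbf w_{n-1})+\alpha_n(\mathbf x_n-\gamma\mathbf x_n')\mathbf x_n^\top\boldsymbol\eta_n .
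\end{aligned}
\tag{1}
$$

Taking $\kappa=0$ gives GTD2 with a shared step size.

## 3 Convergence Analysis

We write $(\mathbf a,\mathbf a')$ for the column vector obtained by stacking $\mathbf a$ on $\mathbf a'$. Put $\boldsymbol\eta_0=\boldsymbol\eta_1$, $\boldsymbol\rho_n=(\boldsymbol\eta_n,\mathbf w_n)$, $\mathbf g_{n+1}=(r_n\mathbf x_n,\mathbf 0)$, and

$$
\mathbf G_n=\begin{bmatrix}\mathbf x_n\mathbf x_n^\top&\mathbf x_n(\mathbf x_n-\gamma\mathbf x_n')^\top\\-(\mathbf x_n-\gamma\mathbf x_n')\mathbf x_n^\top&\mathbf 0\end{bmatrix},
\qquad
\mathbf H_n=\begin{bmatrix}\mathbf 0&\mathbf 0\\\mathbf 0&\mathbf x_n\mathbf x_n^\top\end{bmatrix}.
$$

Then Eqn. (1) becomes

$$
\boldsymbol\rho_{n+1}=\boldsymbol\rho_n-\kappa\alpha_n\mathbf H_n(\boldsymbol\rho_n-\boldsymbol\rho_{n-1})+\alpha_n(\mathbf g_{n+1}-\mathbf G_n\boldsymbol\rho_n).
\tag{2}
$$

(The sign of $\mathbf G_n\boldsymbol\rho_n$ is misprinted in Eqn. (11) of [3]; see Section A.2.) We keep the assumption labels of [3].

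**Theorem 1.** *Suppose that*

- *(A0) $\alpha_n\in(0,1)$, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$;*
- *(A1) the triples $(\mathbf x_n,r_n,\mathbf x_n')$ are i.i.d. with finite second moments;*
- *(A2) $\mathbf A$ and $\mathbf C$ are invertible;*
- *(A4) $0\le\kappa<\infty$.*

*Then the iterates (1) satisfy $\mathbf w_n\to\mathbf w^*$ and $\boldsymbol\eta_n\to\mathbf 0$, with probability 1 and in mean square.*

*Proof sketch.* Let $\mathbf G=\mathrm E\,\mathbf G_n$. First, $\mathbf G$ is strictly positive for the inner product $\mathbf y^\top\mathbf z+(\mathbf G\mathbf y)^\top\mathbf G\mathbf z$. Second, let $L_n$ be the squared error plus the squared increment in the associated norm. Expanding $L_{n+1}$ bounds its conditional mean by $(1-c\alpha_n)L_n+4K\alpha_n^2$ for large $n$, with constants $c,K>0$. Third, this bound yields a nonnegative supermartingale whose convergence forces $L_n\to0$. Section A.1 contains the complete proof. ∎

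Theorem 1 contains the theorem of [3], which also assumes (A3), that $\sup_n|\boldsymbol\rho_{n+1}-\boldsymbol\rho_n|$ is bounded in probability. Here (A3) is a consequence of the conclusion. No relation between $\kappa$ and the size of the features is needed, and the step sizes need not be monotone.

Convergence with probability 1 also holds for random initial vectors. Indeed, for fixed samples $\boldsymbol\rho_n$ is an affine function of $(\mathbf w_0,\mathbf w_1,\boldsymbol\eta_1)$, so convergence from $3p+1$ affinely independent starting points gives convergence from all starting points at once.

## 4 Conclusion and discussion

We have derived the convergence of Gradient-DD from one Lyapunov inequality. The extra term of the algorithm is harmless because it multiplies the previous increment by another step size. After it is absorbed, its cost is of order $\alpha_n^2$, like that of the sampling noise.

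One limitation, shared with the theorem of [3], is that the samples are independent. Data from a single Markov trajectory would need a further argument. The proof also treats the extra term as a perturbation, so it does not explain the speed-up over GTD2 observed in [3].

## A Appendix

### A.1 Proof of Theorem 1

We quote one textbook fact.

**Lemma 1** (Doob; see [15, Chapter 11]). *A nonnegative supermartingale converges with probability 1 to a finite limit.*

Let $\mathbf H=\mathrm E\,\mathbf H_n$ and

$$\mathbf G=\mathrm E\,\mathbf G_n=\begin{bmatrix}\mathbf C&\mathbf A\\-\mathbf A^\top&\mathbf 0\end{bmatrix}.$$

With $\boldsymbol\rho^*=(\mathbf 0,\mathbf w^*)$, define the error $\mathbf z_n=\boldsymbol\rho_n-\boldsymbol\rho^*$, the increment $\mathbf u_n=\boldsymbol\rho_n-\boldsymbol\rho_{n-1}$, and the noise $\boldsymbol\xi_n=\mathbf g_{n+1}-\mathbf G_n\boldsymbol\rho^*$. Then $\mathrm E\,\boldsymbol\xi_n=(\mathbf b-\mathbf A\mathbf w^*,\mathbf 0)=\mathbf 0$, and Eqn. (2) reads

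$$
\mathbf z_{n+1}=\mathbf z_n+\mathbf u_{n+1},\qquad
\mathbf u_{n+1}=\alpha_n(\boldsymbol\xi_n-\mathbf G_n\mathbf z_n-\kappa\mathbf H_n\mathbf u_n).
\tag{A.1}
$$

**First, we choose the norm.** Equip $\mathbb R^{2p}$ with the inner product

$$\langle\mathbf y,\mathbf z\rangle=\mathbf y^\top\mathbf z+(\mathbf G\mathbf y)^\top\mathbf G\mathbf z,$$

and write $\|\cdot\|$ for its norm and for the induced operator norm. For $\mathbf z=(\boldsymbol\eta,\boldsymbol\theta)$, the off-diagonal blocks of $\mathbf G$ cancel in $\mathbf z^\top\mathbf G\mathbf z$, leaving $\boldsymbol\eta^\top\mathbf C\boldsymbol\eta$. Applying this to both $\mathbf z$ and $\mathbf G\mathbf z$ gives

$$
\langle\mathbf z,\mathbf G\mathbf z\rangle=\boldsymbol\eta^\top\mathbf C\boldsymbol\eta+(\mathbf C\boldsymbol\eta+\mathbf A\boldsymbol\theta)^\top\mathbf C\,(\mathbf C\boldsymbol\eta+\mathbf A\boldsymbol\theta).
$$

The matrix $\mathbf C$ is positive semidefinite and invertible, hence positive definite. So the right side is positive unless $\boldsymbol\eta=\mathbf 0$ and $\mathbf A\boldsymbol\theta=\mathbf 0$, which by (A2) means $\mathbf z=\mathbf 0$. By compactness of the unit sphere, there is $c\in(0,\tfrac14]$ with

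$$
\langle\mathbf z,\mathbf G\mathbf z\rangle\ge c\|\mathbf z\|^2\quad\text{for all }\mathbf z.
\tag{A.2}
$$

**Second, we expand one step.** Set

$$
L_n=\|\mathbf z_n\|^2+\|\mathbf u_n\|^2,\qquad
K=\mathrm E\big[\|\boldsymbol\xi_1\|^2+\|\mathbf G_1\|^2+\kappa^2\|\mathbf H_1\|^2\big].
$$

The constant $K$ is finite because the features take finitely many values and $\mathrm E\,r_1^2<\infty$. Let $\mathrm E_n$ denote conditional expectation given the first $n-1$ samples. These determine $\mathbf z_n$ and $\mathbf u_n$, and are independent of $(\boldsymbol\xi_n,\mathbf G_n,\mathbf H_n)$. Hence Eqn. (A.1) and the Cauchy–Schwarz inequality give

$$
\mathrm E_n\mathbf u_{n+1}=-\alpha_n(\mathbf G\mathbf z_n+\kappa\mathbf H\mathbf u_n),\qquad
\mathrm E_n\|\mathbf u_{n+1}\|^2\le K\alpha_n^2(1+L_n).
$$

Since $\kappa^2\|\mathbf H\|^2\le K$ by Jensen's inequality, and $2ab\le2a^2+\tfrac12b^2$, we also have

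$$
2\kappa\alpha_n|\langle\mathbf z_n,\mathbf H\mathbf u_n\rangle|\le2K\alpha_n^2\|\mathbf z_n\|^2+\tfrac12\|\mathbf u_n\|^2 .
$$

Now $L_{n+1}=\|\mathbf z_n\|^2+2\langle\mathbf z_n,\mathbf u_{n+1}\rangle+2\|\mathbf u_{n+1}\|^2$. The last two displays and Eqn. (A.2) therefore yield

$$
\begin{aligned}
\mathrm E_nL_{n+1}
&=\|\mathbf z_n\|^2-2\alpha_n\langle\mathbf z_n,\mathbf G\mathbf z_n\rangle-2\kappa\alpha_n\langle\mathbf z_n,\mathbf H\mathbf u_n\rangle+2\,\mathrm E_n\|\mathbf u_{n+1}\|^2\\
&\le(1-2c\alpha_n)\|\mathbf z_n\|^2+\tfrac12\|\mathbf u_n\|^2+4K\alpha_n^2(1+L_n)\\
&\le(1-2c\alpha_n)L_n+4K\alpha_n^2(1+L_n),
\end{aligned}
$$

where the last line uses $2c\alpha_n\le\tfrac12$. In particular, every $L_n$ is integrable, by induction. By (A0) there is a deterministic $N$ such that $4K\alpha_n\le c$ for all $n\ge N$, and so

$$
\mathrm E_nL_{n+1}\le(1-c\alpha_n)L_n+4K\alpha_n^2\qquad(n\ge N).
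\tag{A.3}
$$

**Finally, we pass to the limit.** Eqn. (A.3) says that

$$
M_n=L_n+c\sum_{k=N}^{n-1}\alpha_kL_k+4K\sum_{k=n}^\infty\alpha_k^2\qquad(n\ge N)
$$

is a nonnegative supermartingale. By Lemma 1 it has a finite limit with probability 1. On that event the middle term converges, since it is nondecreasing and at most $M_n$. The last term tends to $0$. Thus $L_n$ converges and $\sum_k\alpha_kL_k<\infty$. Because $\sum_k\alpha_k=\infty$, the limit of $L_n$ is $0$.

The same reasoning, applied to the nonincreasing sequence of numbers $\mathrm E\,M_n$, gives $\mathrm E\,L_n\to0$. Since $|\boldsymbol\eta_n|^2+|\mathbf w_n-\mathbf w^*|^2\le L_n$, both assertions of the theorem follow. ∎

### A.2 On the sign in Eqn. (2)

This section is not used in the proof. Eqn. (11) of [3] is presented as a rewriting of the algorithm (1), but has $+\mathbf G_n\boldsymbol\rho_n$ where expanding (1) gives $-\mathbf G_n\boldsymbol\rho_n$. The appendix of [3] uses the stability of $-\mathbf G$, in agreement with Eqn. (2).

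With the plus sign the statement would be false. Take one state, $\mathbf x=1$, $r_n=\gamma=\kappa=0$, $\alpha_n=1/(2n)$ and $\boldsymbol\rho_1\ne\mathbf 0$. Then $w^*=0$, and the misprinted recursion is

$$\eta_{n+1}=(1+\alpha_n)\eta_n+\alpha_nw_n,\qquad w_{n+1}=w_n-\alpha_n\eta_n .$$

From $\boldsymbol\rho^\top\mathbf G\boldsymbol\rho\ge0$ and $|\mathbf G\boldsymbol\rho|\le2|\boldsymbol\rho|$ we get $|\boldsymbol\rho_1|\le|\boldsymbol\rho_n|\le n|\boldsymbol\rho_1|$. The increments are therefore at most $|\boldsymbol\rho_1|$, and all of (A0)–(A4) hold. If $w_n$ tended to $0$, then $\eta_n$ would eventually stay away from $0$ and, by the first equation, keep one sign. The second equation would then give $|w_n|\to\infty$, a contradiction.
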